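# One Vertex Set Determines the Semi-Definite Bandwidth Bound up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-definite relaxation of minimum bandwidth due to Blum, Konjevod, Ravi and Vempala imposes spreading constraints on all sets of vertices. We show that in every connected graph, one averaged constraint on one set gives the same value up to an absolute constant factor. This remains true when the vectors are confined to any dimension $d\ge2$, and it is false for $d=1$. It follows that on planar graphs the relaxation is within a constant factor of the density bound. In general their ratio is at most logarithmic in the density, and this is tight.

## 1 Introduction

Place the vertices of a connected graph $G=(V,E)$, with $n=|V|\ge2$, at points $v_x$ of a Euclidean space. The *stretch* of the placement is the length of its longest edge. The placement is *feasible* if it obeys the spreading constraints
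$$\sum_{y\in S}|v_x-v_y|^2\ \ge\ \tfrac1{12}|S|(|S|+1)(|S|+2)\qquad\text{for all }S\subseteq V,\ x\notin S.\tag{1}$$
Let $b_d$ be the least stretch of a feasible placement in $R^d$, and put $b=b_n$. Up to constant factors, $b_1$ is the bandwidth of $G$, and $b$ is the value of the semi-definite program (SDP) of Blum, Konjevod, Ravi and Vempala [4]. We ask two questions:

1. *How many constraints matter?* They involve sets of all sizes in all parts of the graph. Are they much stronger together than the constraint of the best single set?
2. *How many dimensions matter?* How much of the difference between bandwidth and the SDP is already present in the plane?

Our main result (Theorem 1) is that for every $d\ge2$, a lower bound on the variance of one set of vertices forces stretch $\Omega(b_d)$. The constant depends on neither $G$ nor $d$. This has three consequences.

First, up to a constant, the SDP is a Laplacian eigenvalue bound, optimized over edge weights and one vertex set.

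Second, let $D=\max_{|S|\ge2}(|S|-1)/\mathrm{diam}(S)$ be the density bound, with distances measured in $G$. It is within a factor 2 of the version used in [4], where $b=\Omega(D)$ is proved. We prove the converse bounds $b\le b_2=O(D\log 2D)$ for all graphs, and $b_2=O(D\log h)$ for graphs with no $K_h$ minor. Both are tight. In particular, on planar graphs the SDP is no stronger than counting, and two dimensions attain its value, both up to constants.

Third, $b_d=O\big(b\sqrt{1+(\log n)/d}\big)$ for all $d\ge2$. Together with a recent theorem of Spalding-Jamieson [18], the main result shows that the worst ratio $b_2/b$ is $\Theta(\sqrt{\log n/\log\log n})$.

The closest earlier work is on low-distortion embeddings, since an embedding of distortion $c$ gives $b=O(cD)$. Rao's theorem [17] yields $b=O(D\sqrt{\log n})$ for planar graphs. Measured descent [12] yields $b=O(D\sqrt{\alpha\log n})$, where $\alpha=O(\log n)$ is the padding parameter defined in Section 5. A bound independent of $n$ follows from [10] for trees of bounded density. The factor $\sqrt{\log n}$ is the cost of combining scales, and for distortion it is unavoidable even on planar graphs [14]. Our bound is $O(\alpha D)$, and it is attained in the plane, where distortion can be polynomial in $n$.

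Bandwidth itself behaves differently. Cantor combs have bounded density and unbounded bandwidth [5], and constant-factor approximation is NP-hard even on caterpillars [7]. The first polylogarithmic approximation is due to Feige [8]. Our results concern the relaxations and give no new approximation ratio for bandwidth.

## 2 The Relaxations

### 2.1 All sets

**Fact 1** *In a feasible placement, the $k$th nearest neighbor of each vertex is at distance at least $k/\sqrt{12}$. Conversely, if this distance is always at least $k$, the placement is feasible.*

For the first claim, apply (1) to the $k$ nearest neighbors. For the second, note that the right side of (1) is $\sum_{k\le|S|}k(k+1)/4$. Reading a placement on the line from left to right, we see that the bandwidth lies between $b_1/2$ and $\sqrt{12}\,b_1$.

The program in [4] also requires $|v_x|=n$ and $v_x\cdot v_y\ge0$. These conditions cost a factor of at most 5. Given a feasible $v$, put $u=\sqrt{12}\,v$. The Gaussian kernel is positive semi-definite, so there are vectors with $w_x\cdot w_y=n^2\exp(-|u_x-u_y|^2/n^2)$. They satisfy
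$$\min(|u_x-u_y|,n)\le|w_x-w_y|\le\sqrt2\,|u_x-u_y|,$$
and so are feasible by Fact 1. We omit these two conditions from now on.

### 2.2 One set

For $|S|\ge2$, let $\mathrm{Var}_S(v)=\frac1{2|S|^2}\sum_{x,y\in S}|v_x-v_y|^2$. Adding the constraints (1) for the pairs $(S\setminus\{x\},x)$ with $x\in S$ gives the single constraint
$$\mathrm{Var}_S(v)\ge(|S|^2-1)/24.\tag{2}$$
Let $s_d(S)^2$ be the maximum of $\mathrm{Var}_S$ over all placements of $V$ in $R^d$ with stretch at most 1. For $S=V$, this is the spread constant of [1] when $d=1$, and the maximum variance problem of [9, 19] when $d=n$. Define
$$\kappa_d=\max_{|S|\ge2}\frac{|S|}{s_d(S)}.$$
The least stretch subject to (2) alone lies between $|S|/(6s_d(S))$ and $|S|/(4s_d(S))$. Thus $\kappa_d$ measures the best single set, and $b_d\ge\kappa_d/6$.

In Sections 3 and 4 the edges may have arbitrary positive lengths $\ell_{xy}$. Stretch then means $\max|v_x-v_y|/\ell_{xy}$.

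## 3 The Construction

We build a feasible placement of stretch $O(\kappa_d)$. Let $\Gamma$ be the metric space obtained by making each edge $e$ a segment of length $\kappa_d\ell_e$. Extending placements linearly along edges, we have:
$$\text{every }S\subseteq V\text{ with }|S|\ge2\text{ has a 1-Lipschitz }g:\Gamma\to R^d\text{ with }\mathrm{Var}_S(g)\ge|S|^2.\tag{3}$$
In particular, distinct vertices are at least 4 apart in $\Gamma$.

Balls $B(c,r)$ are closed. The *cut-off from $r$ to $r'$ about $c$* is the function that equals 1 on $B(c,r)$, vanishes outside $B(c,r')$, and is linear in $|z-c|$ in between. A Lipschitz map $F$ on $\Gamma$ has a derivative $F'$ almost everywhere along the edges, and its Lipschitz constant is the essential supremum of $|F'|$. Two Lipschitz maps that agree on a set have the same derivative almost everywhere on it. We write
$$N_F(x,r)=|\{y\in V:|F(y)-F(x)|\le r\}|.$$

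Put $\theta=1/1000$. We maintain a Lipschitz map $F:\Gamma\to R^d$ and a 1-Lipschitz *scale function* $\sigma:R^d\to[0,\infty)$. Writing $\sigma_x=\sigma(F(x))$, we require
$$N_F(x,\sigma_x)\le\theta\sigma_x+2\qquad\text{for all }x\in V.\tag{4}$$
Start with $F\equiv0$ and $\sigma\equiv n/\theta$, and repeat the following round until $\sigma\equiv0$.

1. *Locate the crowding.* For each vertex $x$, let $r_x$ be the largest $r\in[0,\sigma_x]$ such that $r=0$ or $N_F(x,r)\ge r+2$. Put
$$\rho(z)=\max_x\,(r_x-|z-F(x)|)_+,\qquad \rho_x=\rho(F(x)).$$
2. *Thin it.* Perturb $F$ to the map $H$ of Lemma 4.
3. *Shrink it.* Take the bijection $\Phi$ of $R^d$ given by Lemma 5.
4. Replace $F$ by $F^+=\Phi\circ H$ and $\sigma$ by $\sigma^+=\frac\epsilon4\,\rho\circ\Phi^{-1}$, where $\epsilon$ is the constant of Lemma 4.

### 3.1 Overview of the analysis

By Fact 1, our task is essentially to put only $O(r)$ vertices in every ball of radius $r\ge1$. Step 1 finds the largest scale below $\sigma$ at which this is in danger. Step 2 uses (3) to disperse the crowded vertices, which raises the derivative of the map. A point may be affected in every round, so repeating this step alone would give a bound that grows with $n$.

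The remedy is to disperse more than is needed. In two or more dimensions, a ball of radius $\rho$ has room for far more than $1/\epsilon$ balls of radius $\epsilon\rho$. So Step 2 can restore (4) with the small constant $\theta$.

In the next round each crowded ball holds at least as many vertices as its radius. Hence the radii of disjoint crowded balls add up, locally, to only about $\theta\sigma$. Such a small set can be shrunk by a fixed factor with little effect on anything else, and this cancels the increase from Step 2. Points outside the crowded set are disturbed once more and then never move again.

## 4 Guarantees for the Construction

Variance can be due to a few outliers. We first show that (3), because it holds for every set, also separates typical pairs. Pairs and triples are always ordered.

**Lemma 1** *For every $S\subseteq V$ of size $m\ge2$, some 1-Lipschitz $g:\Gamma\to R^d$ puts at least $m^2/100$ pairs of $S$ at distance at least $m/10$.*

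**Proof.** Suppose not, and put $t=m/10$. For $A\subseteq S$, let $A^+$ be the set of vertices of $S$ at distance less than $t$ from $A$. Choose a largest $A$, possibly empty, with $|A^+|\le\min(9|A|,m/2)$. Then $|A|<m/100$, since otherwise the distance to $A$ would be the required map. So $S'=S\setminus A^+$ has more than $0.91m$ vertices.

Let $g$ be the map (3) for $S'$. By our supposition and averaging, there is an $x_0\in S'$ for which the sets
$$A_j=\{y\in S':|g(y)-g(x_0)|\ge2^jt\},\qquad j\ge0,$$
satisfy $|A_0|<m/90$. Note that $(A\cup A_{j+1})^+\subseteq A^+\cup A_j$. If $0<|A_j|\le9|A_{j+1}|$, the set $A\cup A_{j+1}$ would contradict the choice of $A$. Hence $|A_j|\le9^{-j}|S'|$ for all $j$, and
$$\mathrm{Var}_{S'}(g)\le t^2+\sum_{j\ge0}9^{-j}4^{j+1}t^2<9t^2<|S'|^2.$$
This contradicts (3). □

**Lemma 2** *Let $0<\eta<1$ and $T=\lceil100/\eta^2\rceil$. For every $S\subseteq V$ of size $m$ there is a $\sqrt T$-Lipschitz $g:\Gamma\to R^{dT}$ such that, for each $x\in S$, at most $\eta m$ other vertices $y\in S$ have $|g(y)-g(x)|<\eta m/20$.*

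**Proof.** Start with no coordinates. While some $U\subseteq S$ of size at least $\max(2,\eta m)$ has an image of diameter less than $\eta m/10$, append the map of Lemma 1 for $U$. Each step takes at least $\eta^2m^2/100$ new pairs to distance at least $\eta m/10$, so there are at most $T$ steps. At the end, an open ball of radius $\eta m/20$ contains fewer than $\max(2,\eta m)$ vertices of $S$. □

The next fact follows from the triangle inequality and $\sigma_y\le\sigma_x+|F(x)-F(y)|$. It applies equally with $\rho$ in place of $\sigma$.

**Fact 2** *If $|\tilde F(y)-F(y)|\le\sigma_y/100$ for all vertices $y$, then*
$$|F(x)-F(y)|\le\tfrac{100}{99}\big(|\tilde F(x)-\tilde F(y)|+\sigma_x/50\big).$$

### 4.1 One round

Throughout this subsection we assume (4).

**Lemma 3** *The function $\rho$ is 1-Lipschitz, and $\rho\le\theta\sigma$. Moreover $N_F(x,r)\le r+2$ whenever $\rho_x\le r\le\sigma_x$.*

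**Proof.** The function $\rho$ is a maximum of 1-Lipschitz functions. By (4) we have $r_x\le\theta\sigma_x$, so $r_x-|z-F(x)|\le\theta\sigma(z)$.

The last inequality holds for $r_x<r\le\sigma_x$ by the definition of $r_x$. It holds at $r=r_x$ by taking a limit, or by (4) if $\sigma_x=0$. Finally, $\rho_x\ge r_x$. □

Put $\gamma=\theta/5$.

**Lemma 4** *There are absolute constants $\epsilon\in(0,1/100]$, $\Lambda$ and $d_0$ with the following property. If $d=2$ or $d\ge d_0$, there is a Lipschitz map $H:\Gamma\to R^d$ such that*

(i) $|H-F|\le\rho(F)/100$ *everywhere;*

(ii) $|H'|\le1.1|F'|+\Lambda$ *almost everywhere;*

(iii) $N_H(x,\epsilon\rho_x)\le\gamma\epsilon\rho_x+2$ *for every vertex $x$.*

**Proof.** Let $U_x=\{y\in V:|F(y)-F(x)|\le\rho_x/33\}$. If $H$ satisfies (i), Fact 2 shows that all the vertices counted in (iii) lie in $U_x$. So we need only consider *crowded* vertices, those with $|U_x|>\gamma\epsilon\rho_x+2$. By Lemma 3 these have $\rho_x\ge1$.

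Choose a maximal set $P$ of crowded vertices whose balls $B(F(p),\rho_p/33)$ are disjoint. For $p\in P$ put $S_p=\{y\in V:|F(y)-F(p)|\le\rho_p/10\}$. Then
$$\gamma\epsilon\rho_p\le|S_p|\le N_F(p,\rho_p)\le3\rho_p.\tag{5}$$
For each crowded $x$, some $p\in P$ has $|F(x)-F(p)|\le(\rho_x+\rho_p)/33$. Since $\rho$ is 1-Lipschitz, this distance is at most $\rho_p/16$. Hence $|\rho_x-\rho_p|\le\rho_p/16$ and $U_x\subseteq S_p$. Given (i), it therefore suffices for (iii) to avoid all of the events

> $E_p$: some subset of $S_p$ with more than $\gamma\epsilon\rho_p/2+2$ vertices has an $H$-image of diameter at most $3\epsilon\rho_p$.

Call $p,q\in P$ *adjacent* if $B(F(p),\rho_p/8)$ meets $B(F(q),\rho_q/8)$; we allow $p=q$. In that case $|F(p)-F(q)|\le\frac27\rho_p$. So $\frac57\rho_p\le\rho_q\le\frac97\rho_p$, and $B(F(q),\rho_q/33)\subseteq B(F(p),\rho_p/3)$. These small balls are disjoint. Comparing areas in the plane, and counting vertices in higher dimensions, we find that each $p$ is adjacent to at most $M$ elements of $P$, where
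$$M=240\quad(d=2),\qquad M=\lceil5/(\gamma\epsilon)\rceil\quad(d\ge d_0).$$

If $d=2$, put $a=1/(400M)$. If $d\ge d_0$, put $a=1/(400\sqrt M)$. In the second case we also color $P$ with $M$ colors so that distinct adjacent elements differ, as in Assouad's embedding [2]. Each color receives its own block of $2\lfloor d/(2M)\rfloor$ coordinates.

Let $\phi_p$ be the cut-off from $\rho_p/10$ to $\rho_p/8$ about $F(p)$, and set
$$H=F+a\sum_{p\in P}\rho_p\,\phi_p(F)\,\xi_p.\tag{6}$$
Here $\xi_p:\Gamma\to R^d$ is $(\Lambda/\rho_p)$-Lipschitz and $|\xi_p|\le1$. When $d\ge d_0$, it takes values in the block of $p$.

At a point $u\in\Gamma$, only those $p$ with $F(u)\in B(F(p),\rho_p/8)$ contribute to the sum or its derivative. There are at most $M$ of them, and when $d\ge d_0$ their terms are orthogonal. Each term has norm at most $\frac87\rho(F(u))$ and derivative at most $40|F'(u)|+\Lambda$. The choice of $a$ now gives (i) and (ii). Lemma 6 in the appendix chooses the constants and the maps $\xi_p$ so that no $E_p$ occurs. □

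Write $\mathrm{lip}\,\Phi(z)=\limsup_{w\to z}|\Phi(w)-\Phi(z)|/|w-z|$. The idea of flattening a small set by a slight Lipschitz perturbation is familiar in geometric measure theory; see for example [3]. We need a local version whose constants do not depend on the dimension.

**Lemma 5** *There is a bijection $\Phi:R^d\to R^d$ such that*

(i) $\frac13|z-w|\le|\Phi(z)-\Phi(w)|\le2|z-w|$ *for all $z,w$;*

(ii) $|\Phi(z)-z|\le2\theta\sigma(z)$ *for all $z$;*

(iii) $\mathrm{lip}\,\Phi(z)\le0.8$ *wherever $\rho(z)>0$.*

**Proof.** From the balls $B(F(x),r_x)$ with $r_x>0$, select disjoint ones greedily in order of decreasing radius. Call them $B(c_i,r_i)$, and put $\sigma_i=\sigma(c_i)$. The open balls of radius $3r_i$ about the $c_i$ cover $\{\rho>0\}$.

For a point $z$, let $I(z)=\{i:|z-c_i|\le\sigma_i/4\}$. These indices satisfy $\frac45\sigma(z)\le\sigma_i\le\frac43\sigma(z)$. If $k\in I(z)$ has the largest $\sigma_k$, then all the balls $B(c_i,r_i)$ with $i\in I(z)$ lie in $B(c_k,\sigma_k)$. Each holds at least $r_i+2$ vertices, so (4) gives $\sum_{i\in I(z)}r_i\le\theta\sigma_k$. Therefore
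$$\sum_{i\in I(z)}r_i\le\tfrac43\theta\sigma(z),\qquad\sum_{i\in I(z)}\frac{r_i}{\sigma_i}\le\tfrac53\theta.\tag{7}$$

We collapse the balls one at a time. Let $\chi_i$ be the cut-off from $\sigma_i/8$ to $\sigma_i/4$ about $c_i$, and let $\Pi_i$ be the nearest-point projection onto $B(0,6r_i)$. Starting from the identity $\Psi_0$, define
$$\Psi_i(z)=\Psi_{i-1}(z)-\chi_i(z)\,\Pi_i\big(\Psi_{i-1}(z)-\Psi_{i-1}(c_i)\big).$$
The map $w\mapsto w-\Pi_i(w)$ is 1-Lipschitz. By convexity, so is $w\mapsto w-t\,\Pi_i(w)$ for each fixed $t\in[0,1]$. Thus only the variation of $\chi_i$ can increase the local Lipschitz constant:
$$\mathrm{lip}\,\Psi_i(z)\le\mathrm{lip}\,\Psi_{i-1}(z)+\frac{48r_i}{\sigma_i}\,\mathbf 1_{i\in I(z)}.\tag{8}$$
By (7), every $\Psi_i$ has Lipschitz constant at most $1+80\theta=1.08$.

On $B(c_i,3r_i)$ we therefore have $|\Psi_{i-1}-\Psi_{i-1}(c_i)|\le6r_i$. Also $\chi_i=1$ there, so $\Psi_i$ is constant on this ball. Applying (8) to the later steps, we see that the last map $\Psi$ has $\mathrm{lip}\,\Psi\le0.08$ on $\{\rho>0\}$. By (7) it also satisfies $|\Psi(z)-z|\le8\theta\sigma(z)$.

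Now $\Phi(z)=\frac34z+\frac14\Psi(z)$ satisfies (i)–(iii). It is onto because $z\mapsto\frac43w-\frac13\Psi(z)$ is a contraction for every $w$. □

### 4.2 All rounds

**Theorem 1** *There is an absolute constant $C$ such that every connected graph on at least two vertices, with any positive edge lengths, satisfies*
$$\kappa_d/6\le b_d\le C\kappa_d\qquad\text{for all }d\ge2.$$

**Proof.** The lower bound is in Section 2.2. For the upper bound we may assume $d=2$ or $d\ge d_0$. Indeed, keeping the coordinate of largest variance shows that $\kappa_2\le\sqrt d\,\kappa_d$, and $b_d\le b_2$.

*The construction is well defined and ends.* By Lemma 4(i), every $u\in\Gamma$ satisfies
$$\tfrac\epsilon5\,\rho(F(u))\le\sigma^+(F^+(u))\le\tfrac\epsilon3\,\rho(F(u)).\tag{9}$$
Write $\sigma_x^+=\sigma^+(F^+(x))$. By Lemma 5(i), the function $\sigma^+$ is 1-Lipschitz and
$$N_{F^+}(x,\sigma^+_x)\le N_H(x,\epsilon\rho_x)\le\gamma\epsilon\rho_x+2\le\theta\sigma_x^++2.$$
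So (4) is preserved. Also $\sigma^+_x\le\sigma_x/2$. Once $\theta\sigma_x<1$ for all $x$, every $r_x$ is zero, and that round is the last. Let $F_*$ be the final map.

*The Lipschitz constant.* Put $L=10\Lambda$. We show by induction that, almost everywhere, $|F'|\le L$ where $\sigma(F)>0$ and $|F'|\le2L$ elsewhere. There are three kinds of points.

- Where $\rho(F)>0$, we also have $\sigma(F)>0$ and $\rho(H)>0$. Hence $|(F^+)'|\le0.8(1.1L+\Lambda)\le L$. By (9), these are exactly the points where $\sigma^+(F^+)>0$.
- Where $\rho(F)=0<\sigma(F)$, we have $H=F$, so $|(F^+)'|\le2L$.
- Where $\sigma(F)=0$, we have $F^+=F$.

Thus $F_*$ is $2L$-Lipschitz.

*The number of vertices in a ball.* By Lemmas 3–5, one round moves a vertex $y$ by at most $3\theta\sigma_y$. The scales decrease geometrically, so in every round
$$|F_*(y)-F(y)|\le\sigma_y/100.$$
We claim that
$$N_{F_*}(x,r)\le10r/\epsilon+2\qquad\text{for all }x\in V,\ r>0.\tag{10}$$
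This is trivial if $2r\ge n/\theta$. Otherwise consider the round in which $\sigma_x^+\le2r<\sigma_x$. Put $R=10r/\epsilon$, so that $\rho_x\le R$ by (9). Let $y$ be a vertex with $|F_*(y)-F_*(x)|\le r$. We use Fact 2 three times.

- Comparing $F$ with $F_*$ gives $|F(y)-F(x)|\le\sigma_x$.
- Comparing $F^+$ with $F_*$ gives $|F^+(y)-F^+(x)|\le2r$, and hence $|H(y)-H(x)|\le6r$.
- Comparing $F$ with $H$, using $\rho$, gives $|F(y)-F(x)|\le\frac{100}{99}(6r+R/50)\le R$.

So $N_{F_*}(x,r)\le N_F(x,\min(R,\sigma_x))$, and Lemma 3 gives (10).

*Feasibility.* Multiply $F_*$ by $100/\epsilon$. By (10), the $k$th nearest neighbor of each vertex is now at distance at least $10(k-1)$. In particular, the pairs at distance less than 10 form a matching. For each pair at distance less than 1, move one member by at most 1 to make the distance 1.

All distances are then at least 1. For $k\ge2$, the $k$th nearest neighbor is at distance at least $10(k-1)-2\ge k$. The placement is feasible by Fact 1. Since edges of $\Gamma$ have length at least 4, its stretch is at most $(200L/\epsilon+1)\kappa_d$. □

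## 5 What does the SDP measure?

Edges now have unit length unless we say otherwise. For a probability distribution $w$ on $E$, let $\lambda(S,w)$ be the largest $\lambda$ such that
$$\sum_{xy\in E}w_{xy}(f_x-f_y)^2\ge\lambda\,\mathrm{Var}_S(f)\qquad\text{for all }f:V\to R.$$

**Corollary 1** $\ b=\Theta\big(\max_{S,w}|S|\sqrt{\lambda(S,w)}\big)$, *where $S$ ranges over sets of at least two vertices.*

**Proof.** The program defining $s_n(S)^2$ is a strictly feasible SDP. Its dual minimizes $\sum_e z_e$ over $z\ge0$, subject to $\sum z_{xy}(f_x-f_y)^2\ge\mathrm{Var}_S(f)$ for all $f$. Hence $s_n(S)^{-2}=\max_w\lambda(S,w)$, as in [9, 19]. Apply Theorem 1. □

The *padding parameter* is the least $\alpha\ge1$ with the following property. For every $\Delta>0$ there is a random partition of $V$ into parts of diameter at most $\Delta$ in which each vertex is *padded* with probability at least $1/2$. A vertex is padded if its distance to all other parts is at least $\Delta/\alpha$. We use two known bounds.

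- If every ball can be covered by $\nu\ge2$ balls of half the radius, then $\alpha=O(\log\nu)$ [10]. Such a $\nu$ is called a doubling constant.
- If $G$ has no $K_h$ minor, then $\alpha=O(\log h)$ [6].

**Theorem 2** *For any positive edge lengths, $D/6\le b\le b_2=O(\alpha D)$. With unit lengths, $b_2=O(D\log2D)$ for every connected graph, and $b_2=O(D\log h)$ if there is no $K_h$ minor. Neither logarithm can be improved, even for $b$.*

**Proof.** Since $s_n(S)\le\mathrm{diam}(S)$, we have $\kappa_n\ge D$. For the upper bound we show $\kappa_1=O(\alpha D)$ by a standard single-scale argument (compare [15, 17]).

Let $|S|=m$. If $m\le16$, the distance to one vertex of $S$ shows that $s_1(S)=\Omega(1/D)$. Otherwise take $\Delta=m/(16D)$, so that each part holds at most $m/8$ vertices of $S$. In some partition at least $m/2$ of these vertices are padded. Divide its parts into two classes, each with at least $m/8$ padded vertices of $S$. The distance to the union of the first class has variance at least $(\Delta/8\alpha)^2$ on $S$. So $\kappa_2\le\kappa_1=O(\alpha D)$, and Theorem 1 applies.

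With unit lengths we may take $\nu=14D$. To see this, choose a maximal set of vertices more than $r$ apart in a ball of radius $2r$. If it has at least two members, their balls of radius $r/2$ are disjoint and hold at least $r/2$ vertices each. The union of these balls has diameter at most $5r$, so it has at most $5Dr+1\le7Dr$ vertices.

Finally, a cubic expander has $s_n(V)=O(1)$ by its spectral gap, so $b=\Omega(n)$. It has $D=\Theta(n/\log n)$ and no $K_{n+1}$ minor. □

The proof gives $\kappa_1=O(D)$ on trees. The Cantor combs [5] therefore show that Theorem 1 is false for $d=1$.

We turn to the second question. The sharp upper bound below uses the following result of Spalding-Jamieson [18, Theorem 1.1 and Lemma 5.3]. Any family of at most $n$ points in Euclidean space has a 1-Lipschitz map to the line that retains an $\Omega(\log\log n/\log n)$ fraction of its variance.

**Theorem 3** *For all $d\ge2$ we have $b_d=O\big(b\sqrt{1+(\log n)/d}\big)$. The maximum of $b_2/b$ over connected graphs with at most $n$ vertices is $\Theta(\sqrt{\log n/\log\log n})$.*

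**Proof.** By Theorem 1, for the upper bounds it is enough to compare $s_d(S)$ with $s_n(S)$ for each $S$ separately. Let $f$ attain $s_n(S)$, and let $g=Af/\sqrt d$, where $A$ is a standard Gaussian $d\times n$ matrix.

By Gaussian concentration and a union bound over edges, $g$ has stretch $O(\sqrt{1+(\log n)/d})$ with probability at least $0.99$. The quantity $\mathrm{Var}_S(g)$ is a nonnegative quadratic form in Gaussians with mean $\mathrm{Var}_S(f)$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. This proves the first bound. For the sharp bound on $b_2$, apply [18] to $f(S)$ instead, and extend the resulting real function to $V$ with the same Lipschitz constant [13].

For the lower bound, take $m$ large and put $\delta=m^{-1/2}$ and $K=(6/\delta)^m$. Let $Y$ be a maximal $\delta$-separated subset of the unit sphere in $R^m$. The Voronoi cell of $y\in Y$ contains a cap of radius $\delta/2$, so its normalized area $\mu_y$ is at least $1/K$. Put $\lceil K\mu_y\rceil$ vertices at $y$, and join vertices whose positions are within $3\delta$. Then $K\le n\le2K$, and the fraction of vertices at $y$ is at most $2\mu_y$.

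Map a vertex $x$ at position $y$ to $(y,\delta e_x)$, where the $e_x$ are orthonormal. This has stretch at most $5\delta$, and distinct vertices are more than $\delta$ apart. A cap of radius $2r$ has normalized area $O(r)$, so a ball of radius $r\ge\delta$ about a vertex holds $O(nr)$ vertices. By Fact 1, $b=O(\delta n)$.

Now let $f:V\to R$ have stretch at most 1. Vertices at distinct positions $y,y'$ are joined by a path of $O(|y-y'|/\delta)$ edges. Choosing one vertex at each position thus gives an $O(1/\delta)$-Lipschitz function on $Y$, which we extend to the sphere. By the Poincaré inequality on the sphere, the extension has variance $O(1/(\delta^2m))=O(1)$. On the cell of $y$ it is within $O(1)$ of the value of $f$ at every vertex placed at $y$.

Hence $s_2(V)\le\sqrt2\,s_1(V)=O(1)$, and $b_2=\Omega(n)$. So $b_2/b=\Omega(\sqrt m)$, while $\log n=\Theta(m\log m)$. □

Because the bound $O(\alpha D)$ does not involve $n$, it passes to infinite spaces. The Hausdorff content $\mathcal H^1_\infty(X)$ is the infimum of the sum of diameters over countable covers of $X$. Vitushkin, Ivanov and Melnikov found a compact planar set of positive content all of whose Lipschitz images in the line have measure zero; see [11]. For doubling spaces, this cannot happen with the plane as target.

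**Corollary 2** *Every compact metric space $X$ with doubling constant $\nu\ge2$ has a 1-Lipschitz image in $R^2$ of content $\Omega(\mathcal H^1_\infty(X)/\log\nu)$.*

**Proof.** For each integer $k$, choose a largest finite $V_k\subseteq X$ whose nonempty subsets satisfy $|S|-1\le k\,\mathrm{diam}(S)$. By maximality, every point of $X$ is the center of a ball, of some radius $r>0$, containing at least $kr$ points of $V_k$. The Vitali covering lemma gives $\mathcal H^1_\infty(X)\le10|V_k|/k$.

Apply Theorem 2 to the complete graph on $V_k$, with distances as lengths. Divide the placement by $k$ and extend it coordinatewise to an $O(\log\nu)$-Lipschitz map $F_k:X\to R^2$. Each disc of radius $r$ receives $O(kr)+1$ points of $V_k$.

Give each point of $V_k$ mass $1/k$. Along a subsequence, these measures converge weakly to some $\mu$, and translates of the $F_k$ converge uniformly to some $F$. The image of $\mu$ under $F$ has total mass at least $\mathcal H^1_\infty(X)/10$ and gives mass $O(r)$ to every open disc of radius $r$. Hence $\mathcal H^1_\infty(F(X))=\Omega(\mathcal H^1_\infty(X))$. Rescaling $F$ completes the proof. □

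## 6 Conclusions and further work

In two or more dimensions, the spreading requirements of different sets can all be met at a constant times the cost of the hardest one. On the line they can conflict, as the Cantor combs show.

Our constant is very large, and we have not studied running times. It would be useful to find a near-optimal set $S$ directly, without solving the full SDP. We also do not know whether, for the minimum-length objective of [4] under constraints (1), restricting the vectors to the plane costs only a constant factor.

## References

[1] N. Alon, R. Boppana, J. Spencer, An asymptotic isoperimetric inequality, *Geom. Funct. Anal.* 8, 1998.

[2] P. Assouad, Plongements lipschitziens dans $R^n$, *Bull. Soc. Math. France* 111, 1983.

[3] D. Bate, Purely unrectifiable metric spaces and perturbations of Lipschitz functions, *Acta Math.* 224, 2020.

[4] A. Blum, G. Konjevod, R. Ravi, S. Vempala, Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems, *STOC*, 1998.

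[5] F. R. K. Chung, P. D. Seymour, Graphs with small bandwidth and cutwidth, *Discrete Math.* 75, 1989.

[6] J. Conroy, A. Filtser, How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs, arXiv:2504.00278, 2025.

[7] C. Dubey, U. Feige, W. Unger, Hardness results for approximating the bandwidth, *J. Comput. System Sci.* 77, 2011.

[8] U. Feige, Approximating the bandwidth via volume respecting embeddings, *J. Comput. System Sci.* 60, 2000.

[9] F. Göring, C. Helmberg, M. Wappler, Embedded in the shadow of the separator, *SIAM J. Optim.* 19, 2008.

[10] A. Gupta, R. Krauthgamer, J. R. Lee, Bounded geometries, fractals, and low-distortion embeddings, *FOCS*, 2003.

[11] T. Keleti, A peculiar set in the plane constructed by Vitushkin, Ivanov and Melnikov, *Real Anal. Exchange* 20, 1994/95.

[12] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor, Measured descent: a new embedding method for finite metrics, *Geom. Funct. Anal.* 15, 2005.

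[13] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40, 1934.

[14] I. Newman, Y. Rabinovich, A lower bound on the distortion of embedding planar metrics into Euclidean space, *Discrete Comput. Geom.* 29, 2003.

[15] Y. Rabinovich, On average distortion of embedding metrics into the line, *Discrete Comput. Geom.* 39, 2008.

[16] A. Rahimi, B. Recht, Random features for large-scale kernel machines, *NIPS*, 2007.

[17] S. Rao, Small distortion and volume preserving embeddings for planar and Euclidean metrics, *SoCG*, 1999.

[18] J. Spalding-Jamieson, Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line, arXiv:2610.41945, 2026.

[19] J. Sun, S. Boyd, L. Xiao, P. Diaconis, The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem, *SIAM Review* 48, 2006.

## Appendix

**Lemma 6** *In the proof of Lemma 4, the absolute constants $\epsilon,\Lambda,d_0$ and the maps $\xi_p$ in (6) can be chosen so that no event $E_p$ occurs.*

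**Proof.** We treat the two cases separately. Each works for every sufficiently small $\epsilon$, with $\eta$, $\Lambda$ and $d_0$ depending only on $\epsilon$. So one choice of constants serves both.

Fix $p$. Let $g$ and $T$ come from Lemma 2 for $S_p$ and $\eta$. Put $t=\eta|S_p|/20$, so that $t\ge\eta\gamma\epsilon\rho_p/20$ by (5). Call $x,y\in S_p$ *far* if $|g(x)-g(y)|\ge t$. At most $\eta|S_p|^2$ pairs of distinct vertices are not far. Note also that $\phi_p(F)=1$ on $S_p$.

*The case $d=2$.* Take $\eta=\epsilon^4$. Let $Q$ be a maximal subset of $g(S_p)\subset R^{2T}$ whose points are more than $t/5$ apart. For $q\in Q$, let $\chi_q$ be the cut-off from $t/5$ to $2t/5$ about $q$, and let $Z_q$ be uniform in $[0,1]^2$. All these choices are independent, also for different $p$. Define
$$\xi_p=\tau\Big(\sum_{q\in Q}\chi_q(g)\,Z_q\Big),$$
where $\tau$ replaces each coordinate by its distance to the nearest integer. Then $|\xi_p|\le1$. By comparing volumes, a point lies in at most $5^{2T}$ of the supports of the $\chi_q$. So $\xi_p$ has Lipschitz constant at most $5^{2T+1}\sqrt{2T}/t$, which is at most $\Lambda/\rho_p$ for a suitable $\Lambda$.

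For each $x\in S_p$, some $\chi_q(g(x))$ equals 1, so $\xi_p(x)$ is uniform in $[0,\frac12]^2$. Pairwise far vertices use disjoint sets of the $Z_q$, so their values are independent.

Let $x,y,z$ be pairwise far. Condition on $\xi_p(x)$ and on all maps other than $\xi_p$. Then $H(y)$ and $H(z)$ are independent, and each lands within $3\epsilon\rho_p$ of $H(x)$ with probability at most $4\pi(3\epsilon/a)^2$. The expected number of triples of distinct vertices of $S_p$ whose images have diameter at most $3\epsilon\rho_p$ is therefore at most
$$\big(3\eta+(36\pi\epsilon^2/a^2)^2\big)(3\rho_p)^3=O(\epsilon^4\rho_p^3).$$
The implied constant does not depend on $\epsilon$, since $a=1/96000$.

The event $E_p$ requires at least $(\gamma\epsilon\rho_p/2)^3$ such triples, so $\Pr[E_p]=O(\epsilon)$ by Markov's inequality. It is determined by the maps of the elements adjacent to $p$. Hence it is mutually independent of all but $M^2=240^2$ of the other events. For small $\epsilon$ we have $e(M^2+1)\Pr[E_p]\le1$ for every $p$, and the Lovász local lemma gives a choice that avoids them all. (The local lemma is used to combine local embeddings in [10] as well.)

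*The case $d\ge d_0$.* Here $a=\Theta(\sqrt\epsilon)$, so for small $\epsilon$ we have $3\epsilon\le a/4$. Identify the block of $p$ with $\mathbb C^k$, where $k=\lfloor d/(2M)\rfloor$. On $S_p$, this block of $H$ depends on $\xi_p$ and on none of the other maps. We may therefore choose each $\xi_p$ separately.

We use random Fourier features [16]. Let $Z_1,\dots,Z_k$ be standard Gaussian vectors in $R^{dT}$ and $\omega_1,\dots,\omega_k$ uniform signs, all independent. Put
$$\xi_p=k^{-1/2}\big(\omega_l\exp(3i\,Z_l\cdot g/t)\big)_{l=1}^k .$$
Then $|\xi_p|=1$. The matrix with rows $Z_l$ has expected operator norm at most $\sqrt k+\sqrt{dT}$, and $d\le4Mk$. So with probability at least $3/4$, the Lipschitz constant of $\xi_p$ is at most $12\sqrt T(1+\sqrt{4MT})/t$. This is at most $\Lambda/\rho_p$ for a suitable $\Lambda$.

Let $x,y$ be far. The variable
$$\big|\exp(3i\,Z_l\cdot g(x)/t)-\exp(3i\,Z_l\cdot g(y)/t)\big|^2$$
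lies in $[0,4]$ and has mean at least $2-2e^{-9/2}$. So it is at least 1 with probability at least $1/4$. Also $\max(|w+u|,|w-u|)\ge|u|$ for all complex $u,w$. Using the random sign, we conclude that the $l$th coordinate of $H(x)-H(y)$ in this block has modulus at least $a\rho_p/\sqrt k$ with probability at least $1/8$, independently for each $l$.

By Chebyshev's inequality, more than $k/16$ coordinates are this large, except with probability at most $32/k$. When they are, the distance within the block exceeds $a\rho_p/4\ge3\epsilon\rho_p$. The expected number of pairs of distinct vertices of $S_p$ whose distance within the block is at most $3\epsilon\rho_p$ is thus at most $9(\eta+32/k)\rho_p^2$.

Choose $\eta$ small and $d_0$ large, so that this is less than $\frac14(\gamma\epsilon\rho_p/2)^2$. With probability at least $3/4$ there are then fewer than $(\gamma\epsilon\rho_p/2)^2$ such pairs, which excludes $E_p$. Some choice of $\xi_p$ satisfies both this condition and the Lipschitz bound. □
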